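# On the Cost of Ill Conditioning in Estimating Singular Spaces from Few Entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many uniformly sampled, noiseless entries are needed to estimate the column space of an incoherent $m_1\times m_2$ matrix of fixed rank $r\ge2$ and condition number $\kappa$. This is the initialization problem in tensor completion, for which the second order spectral method of Xia and Yuan uses about $\kappa^2\sqrt{m_1m_2}$ entries. We show that for $m_1\le m_2\le m_1^2$ the minimax sample size is
$$\sqrt{m_1m_2}\,\min\big\{\kappa^2,\ \kappa^{r/2-1},\ (m_2/m_1)^{1/2-1/r}\big\},$$
up to factors logarithmic in $\kappa$ and $m_2$. In contrast with square matrices, ill conditioning therefore has a polynomial cost for every estimator once $r\ge3$. The exponent $2$ is optimal exactly when $r\ge6$. For smaller ranks and moderate $\kappa$, we attain the smaller optimal exponent in polynomial time.

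## 1 Introduction

Let $M\in\mathbb R^{m_1\times m_2}$ be a low rank matrix with many more columns than rows, and suppose that we see $n$ of its entries at random positions. When $n\ll m_2$, most columns are never observed and $M$ cannot be completed. Its column space may nevertheless be estimated.

This is the basis of the tensor completion method of Xia and Yuan (2019), who apply it to the $d\times d^2$ unfoldings of a $d\times d\times d$ tensor. They estimate $MM^\top$ by a U-statistic of order two. For fixed rank and coherence and $n\le m_2$, its leading eigenspace has error $O(\kappa^2\sqrt{m_1m_2}\log m_2/n)$, where $\kappa$ is the condition number of $M$. Related estimators are studied by Montanari and Sun (2018), Cai et al. (2021) and Stephan and Zhu (2024), and under other sampling schemes by Cao, Liang and Valiant (2023) and Luo et al. (2026).

The dependence on the dimensions is understood: Cai et al. (2021) showed, using matrices of rank one, that $\sqrt{m_1m_2}$ entries are necessary. Their lower bound does not involve $\kappa$, and there are good reasons to suspect that $\kappa$ could be removed.

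- Nuclear norm minimization completes a square matrix from a number of entries that does not depend on $\kappa$ (Chen, 2015).
- The plain spectral estimator for square matrices does lose a factor $\kappa^2$, but a multiscale initialization avoids the loss (Cai, Lu and You, 2026).
- For unbalanced matrices that are noisy but fully observed, Zhou and Chen (2025) removed the condition number by deflation.

We show that it cannot be removed for unbalanced matrices with missing entries, and we find its exact exponent. For a $d\times d^2$ matrix, the following sample sizes are necessary and sufficient, up to logarithmic factors, for estimating the column space to a small constant error.

| rank | sample size |
|---|---|
| $r=2$ | $d^{3/2}$ |
| $r=3$ | $\min\{\kappa^{1/2}d^{3/2},\ d^{5/3}\}$ |
| $r=4$ | $\min\{\kappa\, d^{3/2},\ d^{7/4}\}$ |
| $r=5$ | $\min\{\kappa^{3/2}d^{3/2},\ d^{9/5}\}$ |
| $r\ge6$ | $\min\{\kappa^2d^{3/2},\ d^{2-1/r}\}$ |

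The lower bounds hold for all estimators and use no computational assumption. For $r\ge7$ they show that the error rate of Xia and Yuan is minimax optimal, up to one logarithm, until $n$ reaches the order $d^{2-1/r}$.

The reason is that a column with few observed entries does not let us separate a weak singular direction from the strong ones. The strong directions act as noise although the data are exact. This noise cancels when two observed rows are almost collinear. For $r\le5$ such pairs are common enough to carry most of the information, and for $r\ge7$ they are not.

The matching estimators cover the rows by a few low dimensional subspaces and test the cover on small sets of entries from a common column. The fractional Helly theorem then turns agreement on these small sets into agreement on whole columns.

Several ingredients come from earlier work. The lower bounds use Assouad's method (see Tsybakov, 2009). Counting low rank models by sign patterns goes back to Srebro, Alon and Jaakkola (2005). The role of columns with $r+1$ observed entries in exact identification was established by Pimentel-Alarcón, Boston and Nowak (2016).

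Section 2 fixes notation and collects the results that we cite. Section 3 states the main theorem, whose lower and upper bounds are developed in Sections 4 and 5. Section 6 discusses the scope of the results. Proofs are in Section 7 and the Appendix.

## 2 Preliminaries

The coherence of an $r$ dimensional subspace $\mathcal X\subset\mathbb R^m$ with projection $P_{\mathcal X}$ is $(m/r)\max_i\|P_{\mathcal X}e_i\|^2$. We fix $r\ge2$ and $\mu_0\ge12$ throughout, assume $m_1\le m_2$, and write
$$\Gamma=m_2/m_1,\qquad B=\sqrt{\mu_0r}.$$
For $\kappa\in[2,\infty]$, let $\mathcal M(\kappa)$ consist of the $m_1\times m_2$ matrices of rank $r$ with condition number at most $\kappa$ whose column and row spaces have coherence at most $\mu_0$.

We observe $(\omega_t,M(\omega_t))$ for $t\le n$, where the $\omega_t$ are independent and uniform on $[m_1]\times[m_2]$. An estimator may be randomized and may know $r,\mu_0,\kappa$, but not the scale of $M$. The loss is the projection distance
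$$d_{\rm p}(\mathcal X,\mathcal Y)=2^{-1/2}\|P_{\mathcal X}-P_{\mathcal Y}\|_{\rm F}=\|(I-P_{\mathcal X})P_{\mathcal Y}\|_{\rm F}\le\sqrt r .$$
The minimax risk and sample size are
$$R_n(\kappa)=\inf_{\hat{\mathcal U}}\sup_{M\in\mathcal M(\kappa)}\mathbb E\,d_{\rm p}(\hat{\mathcal U},\operatorname{col}M),\qquad n_*(\kappa,\delta)=\min\{n:R_n(\kappa)\le\delta\}.$$

We write $C_0$ for constants that depend only on $r$ and $\mu_0$. In the upper bounds, $C$ may also depend on fixed accuracy parameters. Constants may change from line to line.

Theorem 2 of Xia and Yuan (2019), combined with the Davis–Kahan theorem as in their Corollary 1, gives
$$R_n(\kappa)\le C_0\kappa^2\left(\frac{\sqrt{m_1m_2}\log m_2}{n}+\sqrt{\frac{m_1\log m_2}{n}}\right).\tag{1}$$

By the singular value decomposition, every $M\in\mathcal M(\kappa)$ can be written as
$$M(i,j)=\langle a_i,z_j\rangle,\qquad a_i=\Sigma u_i,\qquad \frac1{m_1}\sum_iu_iu_i^\top=\frac1{m_2}\sum_jz_jz_j^\top=I_r,\tag{2}$$
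with $\|u_i\|,\|z_j\|\le B$ and $\Sigma=\operatorname{diag}(\sigma_1\ge\dots\ge\sigma_r)$. Let $A$ and $U$ be the matrices with rows $a_i$ and $u_i$. In the analysis of estimators we choose units so that $\sigma_r=1$. Then $\sigma_1\le\kappa$ and $|M(i,j)|\le\kappa B^2$.

We use three standard results.

*Fractional Helly theorem* (Kalai, 1984). Consider a finite family of convex sets in $\mathbb R^{s-1}$. If $s$ independent uniform members have no common point with probability $v$, then some point lies in all but a fraction $v^{1/s}$ of the sets. Kalai's statement concerns distinct members, and this form follows by taking many copies of each set.

*Sign patterns* (Warren, 1968; Goldberg and Jerrum, 1995). A list of $K$ polynomials of degree at most $k$ in $V$ real variables has at most $(8ekK)^V$ sign patterns in $\{-,0,+\}^K$.

*Matrix Bernstein inequality* (Tropp, 2012). If $X_l$ are independent symmetric $m\times m$ matrices with $\|X_l\|\le b$ and $\|\sum_l\mathbb EX_l^2\|\le v$, then
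$$\mathbb P\Big\{\Big\|\sum_l(X_l-\mathbb EX_l)\Big\|\ge t\Big\}\le2m\exp\Big(-\frac{t^2}{2v+4bt/3}\Big).$$

## 3 Sample Size for Singular Space Estimation

We first motivate the result informally. Let $\lambda=n/m_2\le1$. A given row is observed in about $\Gamma\lambda^s$ columns that contain $s$ observed entries. Suppose that $r-1$ singular values are equal and the last is $\kappa$ times smaller, and that we want the sign of the weak component of this row.

A single entry says nothing about the sign. In a typical pair of entries, the sign changes a correlation by $\kappa^{-2}$, which gives information $\kappa^{-4}$. In a fraction $\kappa^{-(r-2)}$ of the pairs, the strong parts of the two rows are collinear up to an angle $1/\kappa$, and these pairs give information of order one. So does a column with $r$ entries, because the $r-1$ strong components can be eliminated.

The total information is thus about $\Gamma(\lambda^2\kappa^{-4}+\lambda^2\kappa^{2-r}+\lambda^r)$. It reaches one when $n$ is of the order
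$$\nu=\sqrt{m_1m_2}\,\min\big\{\kappa^2,\ \kappa^{r/2-1},\ \Gamma^{1/2-1/r}\big\}.\tag{3}$$
Our main result confirms this threshold over the whole class, whatever the spectrum and the geometry of the rows.

**Theorem 1.** *There is $\delta_0>0$, depending only on $r$, with the following property. Fix $\delta\in(0,\delta_0]$ and let $m_1$ be sufficiently large. If $2\le\kappa<\infty$ and $m_2\le m_1^2$, then*
$$c\,\nu\le n_*(\kappa,\delta)\le C\,\nu\log^r(\kappa m_2),$$
*except that for $r=6$ the lower bound is divided by $\sqrt{\log\kappa}$. For $r\ge6$ this remains true whenever $m_2\le m_1^{r+1}$. Moreover, for all $m_2\ge m_1$,*
$$c\,m_1^{1/(r+1)}m_2^{r/(r+1)}\le n_*(\infty,\delta)\le C\,m_1^{1/(r+1)}m_2^{r/(r+1)}\log m_2 .$$
*The constants $c,C>0$ depend only on $r,\mu_0,\delta$.*

The last statement shows that the upper bound for finite $\kappa$ must retain some dependence on $\kappa$, even when the third term of (3) is the smallest.

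## 4 Lower Bounds by Hiding a Weak Direction

In the hard instances, each column is generated by its own independent random vector. To keep the coherence bounded, we draw its coordinates from the compactly supported density
$$\phi(t)\propto(1-t^2/11)_+^4,$$
which is symmetric and has variance one. Write $H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$. The following lemma says that a small shift with a symmetric random coefficient is visible only at second order.

**Lemma 1.** *Let $z\sim\phi^{\otimes(r-1)}$ and $\zeta\sim\phi$ be independent, and let $f_h$ be the density of $z+\zeta h$. Then for all $h,h'\in\mathbb R^{r-1}$,*
$$H(f_h,f_{h'})\le C_0\|h-h'\|\max\{\|h\|,\|h'\|\}.$$

It leads to a lower bound for every aspect ratio, with explicit dependence on the accuracy.

**Theorem 2.** *There are $c,\delta_0,m_0>0$, depending only on $r$, such that for $m_0\le m_1\le m_2$, $0<\delta\le\delta_0$ and $2\le\kappa<\infty$,*
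$$n_*(\kappa,\delta)\ge c\sqrt{m_1m_2}\,\min\Big\{(\kappa^2/\delta)^{\min\{1,(r-2)/4\}},\ \Gamma^{1/2-1/r}\Big\}.$$
*For $r=6$, the first term in the minimum is divided by $\sqrt{\log(\kappa/\delta)}$. In addition, $n_*(\infty,\delta)\ge c\,m_1^{1/(r+1)}m_2^{r/(r+1)}$.*

When $n\le m_2$, the first term of (1) dominates the second. Solving Theorem 2 for $\delta$ therefore gives the minimax rate.

**Corollary 1.** *If $r\ge7$, $m_1\ge m_0$ and $n\le c\,m_1^{1/r}m_2^{1-1/r}$, then*
$$c\min\Big\{1,\frac{\kappa^2\sqrt{m_1m_2}}n\Big\}\le R_n(\kappa)\le C_0\min\Big\{1,\frac{\kappa^2\sqrt{m_1m_2}\log m_2}n\Big\}.$$

Theorem 2 also explains the term $\kappa^4d^{3/2}$ in the main theorem of Xia and Yuan. Their local convergence result asks for an initial error of order $(\kappa^2\log d)^{-1}$. For $r\ge7$, any initializer with this risk on all $d\times d^2$ matrices in $\mathcal M(\kappa)$ needs at least a constant times $\min\{\kappa^4d^{3/2}\log d,\ d^{2-1/r}\}$ entries.

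## 5 Estimation by Grouping Rows

An *$s$-tuple* is an element $(i_1,\dots,i_s;j)$ of $[m_1]^s\times[m_2]$. Observing it means seeing $M(i_1,j),\dots,M(i_s,j)$.

To extract tuples from the data, choose $\lambda\le1$ and an integer $L$, and form $L$ batches of independent Poisson$(\lambda m_2)$ sizes. If $n\ge2L\lambda m_2$, the data suffice except with probability $e^{-cn}$, which is negligible below. Within a batch, the columns receive independent Poisson$(\lambda)$ numbers of observations. Whenever a column receives at least $s$, we keep the first $s$. The expected number of tuples is
$$N_s\ge Lm_2\lambda^s/(e\,s!).\tag{4}$$
The sum of any function over the sampled tuples is a sum of independent terms. Its mean is $N_s$ times the average of the function over all tuples.

A *model of order $s$* consists of a partition of $[m_1]$ into groups and of vectors $b_i\in\mathbb R^{s-1}$, $i\in[m_1]$. Writing $g(i)$ for the group of $i$, the *space* of the model is
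$$\mathcal W=\big\{(\langle b_i,x_{g(i)}\rangle)_{i\le m_1}:\ x_g\in\mathbb R^{s-1}\big\}\subset\mathbb R^{m_1}.$$
If all rows of an $s$-tuple lie in one group, its *residual* is
$$\min_{x\in\mathbb R^{s-1}}\max_{l\le s}|M(i_l,j)-\langle b_{i_l},x\rangle|.$$
Otherwise its residual is zero.

A model *$\eta$-captures* an $m_1\times r$ matrix $X$ if some $W$ with columns in $\mathcal W$ has all but $\eta m_1$ of its rows within distance $\eta$ of the corresponding rows of $X$. Since $U=A\Sigma^{-1}$ and $\|\Sigma^{-1}\|=1$, a model that $\eta$-captures $A$ also $\eta$-captures $U$.

The next two lemmas pass from tuples to columns, and from the sample to the population. In both, $2\le s\le r+1$.

**Lemma 2.** *Consider a model of order $s$ with at most $D$ groups. If at most a fraction $\gamma^sD^{1-s}$ of all $s$-tuples have residual above $\tau$, then the model $C_0\max\{\tau,\gamma\}$-captures $A$.*

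**Lemma 3.** *Fix $\tau\ge0$ and one of the following families:*

1. *all models of order $s$, in which case put $V=m_1$;*
2. *the one-group models of order $s$ for which the matrix with rows $b_i$ has its columns in a given space of dimension at most $V$, where $V\ge1$.*

*With probability at least $1-1/m_2$, every model in the family satisfies*
$$pN_s\le2X+C_0V\log m_2,$$
*where $p$ is the fraction of all tuples, and $X$ the number of sampled tuples, with residual above $\tau$.*

Our estimators minimize residuals. Minimization is understood up to an additive error $\eta_0\max_t|M(\omega_t)|/(\kappa B^2)\le\eta_0$, with $\eta_0$ a sufficiently small constant. For $\kappa=\infty$ we minimize only in a case where the minimum is zero and is attained.

The first step finds a low dimensional space that captures $A$.

**Theorem 3.** *For each $\eta\in(0,1)$ there is $C$ with the following property. Let $\kappa<\infty$, and take either $s=r$ and $D=C\log\kappa$, or $s=2<r$ and $D=C\kappa^{r-2}$. Among models of order $s$ with at most $D$ groups, choose one that minimizes the largest sampled residual. If*
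$$N_s\ge Cm_1D^{s-1}\log m_2,$$
*then this model $\eta$-captures $A$ with probability at least $1-1/m_2$.*

The second step locates the column space inside this space. Its cost is governed by $D$ in place of $m_1$.

**Theorem 4.** *For each $\delta>0$ there are $\eta,C>0$ such that, for large $m_1$, a fresh sample yields an estimator with risk at most $\delta$ in each of the following cases.*

*(a) We are given a model of order at most $r$, with at most $D$ groups, that $\eta$-captures $A$, and $N_{r+1}\ge CD\log m_2$. If $\kappa=\infty$, we require its space to be $\mathbb R^{m_1}$.*

*(b) We are given $G$ models of order two, with at most $D$ groups each, one of which $\eta$-captures $A$, and $N_2\ge C\kappa^4GD\log m_1$. In this case the estimator runs in polynomial time.*

We do not know how to carry out the minimization in Theorem 3 efficiently. For $s=2$, however, the groups can be built by successive splitting at a small extra cost.

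**Theorem 5.** *Fix $\alpha,\delta>0$ and let $m_1$ be sufficiently large. If $2\le\kappa\le m_1^{1/4}$ and $\kappa^{r-2}\le\Gamma$, then a polynomial time estimator has risk at most $\delta$ on $\mathcal M(\kappa)$ whenever*
$$n\ge C\kappa^{r/2-1+\alpha}\sqrt{m_1m_2}\log m_1 .$$

For $r=4,5$ and $m_2\le m_1^2$, this covers the entire range in which the second term of (3) is the smallest. For $r\ge6$ the first term is already attained in polynomial time by (1).

## 6 Discussions

The factor $\kappa^2$ in the second order spectral method has two different explanations. For $r\ge6$ it reflects a lack of information, and deflation or preconditioning cannot remove it. For $r\le5$ part of it is a loss of the method, which can be recovered by using nearly collinear rows.

Our lower bounds concern the matrix problem solved in the initialization step. The hard matrices are not unfoldings of tensors that have low rank in the other two modes, so we do not claim a lower bound for tensor completion itself. What follows is that, for $r\ge3$, a guarantee with $d^{3/2}$ entries and no power of $\kappa$ must use more than the rank and coherence of one unfolding.

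We have treated $r$ and $\mu_0$ as constants and have not optimized logarithmic factors. We leave open whether the third term of (3) can be attained in polynomial time, and likewise the second term when $r=3$ and $\kappa>m_1^{1/4}$.

## 7 Proofs

**Proof of Theorem 1.** The lower bounds are contained in Theorem 2. For the upper bounds, split the sample in two. Extract tuples from each half with $\lambda=\nu/m_2\le\Gamma^{-1/r}\le1$ and $L=\lceil C\log^r(\kappa m_2)\rceil$. We apply Theorem 4, with risk $\delta/2$, to the second half. The loss is bounded, so failures in the first half add $o(1)$ to the risk. There are three cases, in each of which we use (4).

*The first term of (3) is the smallest.* Then $m_2\lambda^2=\kappa^4m_1$. The model of order two with singleton groups and $b_i=1$ has space $\mathbb R^{m_1}$ and captures $A$ exactly. Theorem 4(b) applies with $D=m_1$.

*The third term is the smallest.* This includes $r=2$. Here $m_2\lambda^r=m_1$, and $m_2\lambda^{r+1}=m_1\Gamma^{-1/r}\ge1$ because $m_2\le m_1^{r+1}$. Theorem 3 with $s=r$ and Theorem 4(a) apply with $D=C\log\kappa$.

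*The second term is strictly the smallest.* Then $3\le r\le5$, $\kappa\le\Gamma^{1/r}$ and $m_2\lambda^2=\kappa^{r-2}m_1$. Theorem 3 applies with $s=2$ and $D=C\kappa^{r-2}$. If $r\ge4$, then $\kappa^4\le\Gamma\le m_1$, so Theorem 4(b) applies. If $r=3$, then $m_2\lambda^4=\kappa^2m_1/\Gamma\ge\kappa$, so Theorem 4(a) applies.

For $\kappa=\infty$, apply Theorem 4(a) to the singleton model, with $\lambda=\Gamma^{-1/(r+1)}$ and $L=\lceil C\log m_2\rceil$. ∎

**Proof of Theorem 2.** Constants in this proof depend only on $r$. Put $q=r-1$ and $\lambda=n/m_2$. We may assume $\lambda\le1$.

*The prior.* Let $I=\{1,\dots,\lfloor m_1/2\rfloor\}$, $\rho\in(0,1]$ and $\epsilon=2/\kappa$. Draw the following independently:

- $\theta_i$ uniform on the sphere of radius $\sqrt q$ in $\mathbb R^q$, and uniform signs $\xi_i$, for $i\le m_1$;
- $(z_j,\zeta_j)\in\mathbb R^q\times\mathbb R$ with density $\phi^{\otimes r}$, for $j\le m_2$.

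Set $v_i=\rho\xi_i$ for $i\in I$ and $v_i=\beta\xi_i$ otherwise, where $\beta\in[1,\sqrt2]$ is chosen so that $\|v\|^2=m_1$. Define
$$M(i,j)=\langle\theta_i,z_j\rangle+\epsilon v_i\zeta_j .$$

Let $U_0$ have rows $(\theta_i,v_i)$ and let $Z$ have rows $(z_j,\zeta_j)$. Their squared row norms are at most $2r$ and $11r$. Let $\mathcal E$ be the event that
$$\|m_1^{-1}U_0^\top U_0-I_r\|\le\tfrac1{12},\qquad\|m_2^{-1}Z^\top Z-I_r\|\le\tfrac1{12},$$
and that the rows of $U_0$ outside $I$ form a matrix with least singular value at least $\sqrt{m_1}/2$. By Chebyshev's inequality, $\mathbb P(\mathcal E)\ge7/8$ for $m_1\ge m_0$. On $\mathcal E$, both coherences are at most $12$ and the condition number is at most $13/(11\epsilon)\le\kappa$. Hence $M\in\mathcal M(\kappa)$ and $\operatorname{col}M=\operatorname{col}U_0$.

*Reduction to signs.* Let $v'$ and $U_0'$ arise by changing $k$ of the signs in $I$. On $\mathcal E$, for each $x\in\mathbb R^r$,
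$$\|v'-v-U_0x\|\ge\max\Big\{\tfrac12\sqrt{m_1}\|x\|,\ \|v'-v\|-\sqrt{2rm_1}\|x\|\Big\}\ge c\|v'-v\|.$$
Since $v\in\operatorname{col}U_0$, $\|v'\|=\sqrt{m_1}$ and $\|v'-v\|=2\rho\sqrt k$, we obtain
$$d_{\rm p}(\operatorname{col}U_0,\operatorname{col}U_0')\ge c\rho\sqrt{k/m_1}.$$
Given an estimator $\hat{\mathcal U}$, reveal all $\theta_i$ and the signs outside $I$. Let $\hat\xi$ be the sign vector whose column space is closest to $\hat{\mathcal U}$. By the triangle inequality, on $\mathcal E$,
$$d_{\rm p}(\hat{\mathcal U},\operatorname{col}M)\ge c\rho\,|\{i\in I:\hat\xi_i\ne\xi_i\}|/m_1 .$$

Fix $i\in I$. Condition on the sampled positions, on all the $\theta$'s and on all signs except $\xi_i$. Let $H_i$ be the Hellinger distance between the two resulting laws of the observed values. Total variation distance is at most Hellinger distance, so $\mathbb P(\hat\xi_i\ne\xi_i)\ge(1-\mathbb EH_i)/2$. If $\mathbb EH_i^2\le1/4$, then $\mathbb P(\hat\xi_i\ne\xi_i,\mathcal E)\ge1/8$. Consequently, for some $c_1>0$,
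$$\max_{i\in I}\mathbb EH_i^2\le\tfrac14\quad\Longrightarrow\quad R_n(\kappa)\ge c_1\rho.\tag{5}$$

*Information in one column.* The columns are conditionally independent, so $H_i^2$ is at most the sum of their squared Hellinger distances. Let $S$ be the set of distinct observed rows of a column, and put $s=|S|$. Only columns with $i\in S$ contribute. By a union bound over ordered choices of observations, the expected number of columns with $i\in S$ and $|S|\ge k$ is at most
$$m_2\cdot n^k\cdot(m_1m_2)^{-1}\cdot m_2^{-(k-1)}=\Gamma\lambda^k.\tag{6}$$

A column with $s=1$ contributes zero, because $\zeta_j$ is symmetric. A column with $s\ge r$ contributes at most $2$.

For $2\le s\le q$, let $\Theta_S$ have rows $\theta_l$, $l\in S$. Its least singular value $\sigma$ is almost surely positive. The observed vector is
$$\Theta_S(z_j+\zeta_jh),\qquad h=\epsilon\,\Theta_S^+v_S,$$
where $\Theta_S^+$ is the pseudoinverse. We have $\|h\|\le C\epsilon/\sigma$, and flipping $\xi_i$ moves $h$ by at most $2\epsilon\rho/\sigma$. By Lemma 1 and data processing, the column contributes at most
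$$C\min\{1,\chi^4/\sigma^4\},\qquad\text{where }\chi=\epsilon\sqrt\rho\le1 .$$

If $\sigma\le t$, some row of $\Theta_S$ lies within $\sqrt s\,t$ of the span of the others. This span has codimension $r-s\le q-1$, so $\mathbb P(\sigma\le t)\le Ct^{r-s}$. With $k=r-s$,
$$\mathbb E\min\{1,\chi^4/\sigma^4\}\le\int_0^1\min\{1,C\chi^ky^{-k/4}\}\,dy\le Cg_k,$$
where $g_k=\chi^{\min\{k,4\}}$ for $k\ne4$ and $g_4=\chi^4\log(2/\chi)$.

*Summing over columns.* The positions are independent of the $\theta$'s, so (6) gives
$$\mathbb EH_i^2\le C\Gamma\Big(\sum_{s=2}^{r-1}\lambda^sg_{r-s}+\lambda^r\Big)\le C\Gamma(\lambda^2g_{r-2}+\lambda^r).\tag{7}$$
To verify the second inequality, consider $s\ge3$.

- If $r-s>4$, use $\lambda^s\le\lambda^2$.
- If $r-s<4$, use $\lambda^s\chi^{r-s}\le\lambda^2\chi^{r-2}+\lambda^r$.
- If $r-s=4$ and $\chi\le\lambda^2$, then $g_4\le C\lambda^4$.
- If $r-s=4$ and $\chi>\lambda^2$, then $\lambda\log(2/\chi)\le C$.

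Take $\delta_0=c_1/2$ and $\rho=2\delta/c_1$, so that $\chi^2$ is a constant multiple of $\delta/\kappa^2$. By (5) and (7), $R_n(\kappa)>\delta$ whenever
$$n\le c\sqrt{m_1m_2}\min\{g_{r-2}^{-1/2},\ \Gamma^{1/2-1/r}\}.$$
This is the first assertion.

*Unbounded condition number.* Take $\rho=1$, so that $v=\xi$. For a small $\varrho>0$, use
$$M(i,j)=t_i\langle\theta_i,z_j\rangle+\epsilon\xi_i\zeta_j,\qquad\epsilon=\varrho^{m_1},$$
where $t_i=\varrho^i$ for $i\in I$ and $t_i^2=m_1/(m_1-|I|)$ otherwise. Let $U_0$ now have rows $(t_i\theta_i,\xi_i)$. The proof of (5) applies for all small $\varrho$. We let $\varrho\to0$ with the dimensions fixed.

Consider a column with $i\in S$ and $|S|\le r$. Revealing more entries only increases the Hellinger distance, so suppose $|S|=r$. Let $i_*=\max(S\cap I)$ and $S'=S\setminus\{i_*\}$. The observed values $x_l$ are equivalent to
$$z'=\Theta_{S'}^{-1}(x_l/t_l)_{l\in S'},\qquad\zeta'=(x_{i_*}-t_{i_*}\langle\theta_{i_*},z'\rangle)/\epsilon,$$
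and this invertible transformation does not involve $\xi$. With $h=\Theta_{S'}^{-1}(\epsilon\xi_l/t_l)_{l\in S'}$, we have
$$z'=z_j+\zeta_jh,\qquad\zeta'=\zeta_j\big(\xi_{i_*}-t_{i_*}\langle\theta_{i_*},h\rangle/\epsilon\big).$$
Both $h$ and $t_{i_*}h/\epsilon$ tend to zero. By Scheffé's lemma, the law of $(z',\zeta')$ tends to $\phi^{\otimes r}$ in total variation for every $\xi$.

The contribution of such columns therefore vanishes. By (6) and dominated convergence, $\limsup_{\varrho\to0}\mathbb EH_i^2\le2\Gamma\lambda^{r+1}$. Now (5) gives the last assertion. ∎

**Proof of Theorem 3.** Fix a small $\tau>0$. We first show that the $a_i$ lie within distance $\tau$ of a union of $D$ subspaces of dimension $s-1$.

For $s=2$, write a row as $a=(a',a_r)$, with $\|a'\|\le B\kappa$ and $|a_r|\le B$. Let $R\ge2$ be a power of two. If $R/2<\|a'\|\le R$, then a multiple of $a$ by a factor in $[1,2]$ lies on the cylinder
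$$\{\|x'\|=R,\ |x_r|\le2B\}.$$
This cylinder has a $\tau$-net of size $CR^{r-2}$, and $a$ is within $\tau$ of the line through some net point. Rows with $\|a'\|\le1$ are treated in the same way, using the sphere of radius $B+1$. Summing over $R\le2B\kappa$ gives $C\kappa^{r-2}$ lines if $r\ge3$, and $C\log\kappa$ lines if $r=2$.

For $s=r$, apply the two dimensional case to the last two coordinates, and add the first $r-2$ coordinate axes to each line. This gives $C\log\kappa$ hyperplanes.

Group the rows by their nearest subspace. Let $b_i$ be the coordinates of the projection of $a_i$ in an orthonormal basis of that subspace. Taking for $x$ the coordinates of the projection of $z_j$ shows that every tuple has residual at most $B\tau$. With $\eta_0\le\tau$, the chosen model therefore has all sampled residuals at most $(B+1)\tau$.

By Lemma 3, the fraction of all tuples with a larger residual is at most
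$$C_0m_1\log m_2/N_s\le\tau^sD^{1-s}.$$
By Lemma 2 the model $C_0\tau$-captures $A$. Take $\tau=\eta/C_0$. ∎

**Proof of Theorem 4.**

*Part (a).* Let $\mathcal W$ be the space of the given model. Its dimension is at most $rD$. The rows of any $m_1\times r$ matrix $W$ with columns in $\mathcal W$ define a one-group model of order $r+1$. Choose $\hat W$ to minimize the largest sampled residual that remains after the $\lfloor\sqrt\eta N_{r+1}\rfloor$ largest have been discarded. If $\mathcal W=\mathbb R^{m_1}$, then $W=A$ attains the minimum value zero.

Consider the matrix $W$ that witnesses the capture of $A$. Its residual is at most $B\eta$ on every tuple that avoids the exceptional rows, and the other tuples form a fraction at most $(r+1)\eta$. By Markov's inequality, at most $\sqrt\eta N_{r+1}$ of them are sampled, except with probability $(r+1)\sqrt\eta$.

On this event, and with $\eta_0\le\eta$, at most $\sqrt\eta N_{r+1}$ sampled residuals of $\hat W$ exceed $(B+1)\eta$. By Lemma 3, at most a fraction $3\sqrt\eta$ of all its residuals do so. By Lemma 2, the model $\hat W$ then $\eta'$-captures $A$, and hence $U$, with $\eta'=C_0\eta^{1/(2r+2)}$.

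Output $\operatorname{col}X$ for any $X$ that is $\eta'$-captured by $\hat W$, satisfies $X^\top X=m_1I_r$, and has row norms at most $B$. The matrix $U$ is one such choice.

To bound the error, let $\tilde W$ be $\hat W$ with the rows that are exceptional for $X$ or for $U$ set to zero. Each of $X$ and $U$ is within squared Frobenius distance $(\eta'^2+2B^2\eta')m_1$ of a matrix with columns in $\operatorname{col}\tilde W$. This space has dimension at most $r$. The triangle inequality gives $d_{\rm p}(\operatorname{col}X,\operatorname{col}U)\le C_0\sqrt{\eta'}$, so the risk is at most $\delta$ for small $\eta$.

*Part (b).* In each model, sort every group by $b_i$ and cut it into consecutive blocks of size $\ell=\lceil\eta m_1/D\rceil$, the last block possibly smaller. Let $P$ project onto the span of the indicators of all blocks of all models. Its rank $K$ is at most $2GD/\eta$.

Take the matrix that witnesses the capture of $U$ and clip its entries to $[-B,B]$. The result $\tilde U$ satisfies $\|U-\tilde U\|_{\rm F}^2\le C_0\eta m_1$. Each column of $\tilde U$ is monotone along each sorted group of the capturing model, so its oscillations on the blocks of that group sum to at most $2B$. If $\ell>1$, then $\ell\le2\eta m_1/D$ and
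$$\|(I-P)\tilde U\|_{\rm F}^2\le4rB^2D\ell\le C_0\eta m_1 .$$
If $\ell=1$, the left side is zero.

At most $\eta m_1$ indices have $\|Pe_i\|^2>K/(\eta m_1)$. Let $J$ be the coordinate projection onto the remaining indices, and put $p_i=PJe_i$. Then
$$\|U-PJU\|_{\rm F}^2\le C_0\eta m_1,\qquad\|p_i\|^2\le\frac K{\eta m_1},\qquad\sum_ip_ip_i^\top\preceq I.\tag{8}$$

We now use a projected version of the statistic of Xia and Yuan, summed over the sampled pairs:
$$\hat N=\frac{m_1}{2N_2}\sum_{(i,i';j)}M(i,j)M(i',j)\,(p_ip_{i'}^\top+p_{i'}p_i^\top).$$
Its mean is $m_1^{-1}(PJU)\Sigma^2(PJU)^\top$. By (8), for small $\eta$ this matrix has rank $r$, its $r$th eigenvalue is at least $1/2$, and its range is within $C_0\sqrt\eta$ of $\operatorname{col}U$.

Each summand has norm at most $B^4\kappa^2K/(\eta N_2)$. By (8) and the inequality $(Y+Y^\top)^2\preceq2(YY^\top+Y^\top Y)$, the variance parameter is at most $B^8\kappa^4K/(\eta N_2)$. The matrix Bernstein inequality gives $\|\hat N-\mathbb E\hat N\|\le\eta$ with probability at least $1-1/m_1$, provided $C$ is large. By the Davis–Kahan theorem (Yu, Wang and Samworth, 2015), the leading $r$ dimensional eigenspace of $\hat N$ then has error at most $C_0\sqrt\eta$. ∎

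**Proof of Theorem 5.** Call a set $g$ of rows, together with nonzero scalars $b_i$, *$t$-tight* if the vectors $y_i=a_i/b_i$, $i\in g$, have norms in $[1/2,2]$ and diameter at most $t$. The following lemma splits a tight set into tighter ones.

**Lemma 4.** *There is $C_1$, depending only on $r$ and $\mu_0$, with the following property. Let $Q\ge C_1$, $w\ge1$, $0<t\le4$ and $0<\eta_1<1/2$. Suppose that $g$ is $t$-tight and that the last coordinates of its $y_i$ are at most $wt/Q$ in absolute value. Suppose also that we have three fresh samples of pairs, each with*
$$N_2|g|/m_1^2\ge(wQ/\eta_1)^{C_1}\log m_1 .$$
*A polynomial time algorithm updates the $b_i$ and returns at most $C_1w^2Q^{r-2}\log(1/\eta_1)$ disjoint subsets of $g$. With probability at least $1-m_1^{-3}$, these are $(C_1t/Q)$-tight and cover all but $2\eta_1|g|$ rows.*

We start from estimates of the row norms. The mean of $M(i,j)^2$ over $j$ is $\|a_i\|^2$, and $M(i,j)^2\le B^2\|a_i\|^2$. A sample with $N_2\ge Cm_1\log m_1$ therefore gives estimates $b_i$ of all $\|a_i\|$ within a factor $2$, with probability $1-o(1)$.

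Then $\max_ib_i$ determines $\sigma_1$ up to a constant factor. We can thus list $G=O(\log\kappa)$ guesses $\hat\sigma$ for $\sigma_r$, one of which lies in $(1/2,1]$. We run the following procedure for every guess and analyze it for that one. Its running time and its number of groups are bounded for every guess by construction.

Set aside the rows with $b_i\le\eta\hat\sigma$. Divide the others into $O(\log\kappa)$ classes $R/2<b_i\le R$, where $R$ is a power of two. Each class is $4$-tight. Put $Q=C_1\exp\sqrt{\log\kappa}$, and apply Lemma 4 repeatedly, starting from $t=4$, until $t\le\eta\hat\sigma/R$. The number of rounds is at most
$$T=\big\lceil\log(C\kappa)/\sqrt{\log\kappa}\,\big\rceil\le C\sqrt{\log\kappa},$$
and we take $\eta_1=\eta/T$.

Throughout the procedure $|b_i|$ remains of order $R$, so the last coordinates of the $y_i$ are at most $C_0\hat\sigma/R$. We may therefore use $w=C_0/\eta$ in all rounds but the last, and $w=C_0Q/\eta$ in the last. The number of sets never exceeds
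$$D=C(\log\kappa)\,Q^2\big(CQ^{r-2}\log(1/\eta_1)\big)^T\le C\kappa^{r-2+\alpha/2},$$
where we used $Q^T\le C^T\kappa\exp\sqrt{\log\kappa}$.

Before each round, discard the sets with fewer than $\eta_1m_1/D$ rows. The sample size condition of Lemma 4 then holds if
$$N_2\ge Cm_1GD(Q/\eta_1)^{C}\log m_1.\tag{9}$$
With probability $1-o(1)$ all rounds succeed, and at most $3\eta m_1$ rows are lost in total.

Put the lost rows and those set aside into one further group, with $b_i=0$. In any other final group, fix a member $i_0$. Then $\|a_i-b_iy_{i_0}\|\le|b_i|t\le C_0\eta$ for all members $i$. The resulting model of order two $C_0\eta$-captures $A$.

Since $\kappa^4\le m_1$, condition (9) also lets us apply Theorem 4(b) to the $G$ models. In all, we have used at most $3T+2$ samples of pairs satisfying (9). Extract them with $\lambda=\kappa^{r/2-1}\Gamma^{-1/2}\le1$, so that $m_2\lambda^2=\kappa^{r-2}m_1$. By (4), a total of $C\kappa^\alpha\log m_1$ batches suffices, which gives the stated sample size. ∎

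## A Proof of Lemma 1

With $\psi(t)=(11-t^2)/10$ we have $(\psi\phi)'(t)=-t\phi(t)$. This gives the Stein identity $\mathbb E\,\zeta F(\zeta)=\mathbb E\,\psi(\zeta)F'(\zeta)$ for continuously differentiable $F$.

Let $f=\phi^{\otimes(r-1)}$, so that $f_h(x)=\mathbb Ef(x-\zeta h)$. The derivative of $f_h(x)$ with respect to $h$ in a direction $y$ is
$$\dot f_h(x)=-\mathbb E\,\zeta\,y^\top\nabla f(x-\zeta h)=\mathbb E\,\psi(\zeta)\,y^\top\nabla^2f(x-\zeta h)\,h .$$
The ratios $\phi'^2/\phi$ and $\phi''^2/\phi$ are bounded on the support of $\phi$, and $\nabla^2f$ vanishes wherever $f$ does. Thus $\int\|\nabla^2f\|^2/f<\infty$. By the Cauchy–Schwarz inequality,
$$\dot f_h(x)^2\le C_0\|y\|^2\|h\|^2f_h(x)\,\mathbb E\frac{\|\nabla^2f\|^2}{f}(x-\zeta h).$$
Hence $\int\dot f_h^2/(f_h+a)\le C_0\|y\|^2\|h\|^2$ for every $a>0$. Take $y=h'-h$, integrate the derivative of $\sqrt{f_h+a}$ along the segment from $h$ to $h'$, and let $a\to0$. ∎

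## B Proof of Lemma 2

For a group $g$ and a column $j$, consider the convex sets
$$\{x\in\mathbb R^{s-1}:|M(i,j)-\langle b_i,x\rangle|\le\tau\},\qquad i\in g.$$
A tuple in $g^s\times\{j\}$ has residual above $\tau$ exactly when its sets have no common point. Let $v_{gj}$ be the fraction of such tuples, and put $\pi_g=|g|/m_1$. The hypothesis says that the average over $j$ of $\sum_g\pi_g^sv_{gj}$ is at most $\gamma^sD^{1-s}$.

Apply the fractional Helly theorem in each group. For every $j$ it gives a vector in $\mathcal W$ that is within $\tau$ of column $j$ on all rows except a fraction at most
$$\sum_g\pi_gv_{gj}^{1/s}\le D^{1-1/s}\Big(\sum_g\pi_g^sv_{gj}\Big)^{1/s}.$$
By Jensen's inequality, this fraction has average at most $\gamma$ over $j$.

Call $j$ good if the fraction is at most $2B^2\gamma$. At most $m_2/(2B^2)$ columns are not good, so (2) gives
$$m_2^{-1}\sum_{j\text{ good}}z_jz_j^\top\succeq I_r/2 .$$
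We use the usual maximal volume argument. Among the good $z_j$, choose $r$ as the columns of a matrix $Z_0$ with the largest absolute determinant. By Cramer's rule, each good $z_j$ equals $Z_0x$ with $\|x\|_\infty\le1$. For a unit vector $y$, some good $j$ has $\langle y,z_j\rangle^2\ge1/2$. It follows that $\|Z_0^{-1}\|\le\sqrt{2r}$.

The matrix $AZ_0$ consists of the $r$ chosen columns of $M$. Let $W_0$ consist of their approximations in $\mathcal W$. Outside a set of at most $2rB^2\gamma m_1$ rows, each row of $W_0Z_0^{-1}$ is within $\sqrt2\,r\tau$ of the corresponding row of $A$. ∎

## C Proof of Lemma 3

By the Tarski–Seidenberg theorem, the condition that a tuple within a group has residual at most $\tau$ is a Boolean combination of at most $C_0$ polynomial sign conditions on the $b_i$, each of degree at most $C_0$.

There are at most $m_2^{r+2}$ tuples, and the $b_i$ depend linearly on at most $rV$ real parameters. In the first family there are also at most $m_1^{m_1}$ partitions. By the bound on sign patterns, the set of tuples with residual above $\tau$ takes at most $\exp(C_0V\log m_2)$ values as the model varies.

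For each such set, $X$ is a sum of independent Bernoulli variables with mean $pN_s$. Thus $\mathbb P(X<pN_s/2)\le e^{-pN_s/8}$. A union bound over the sets for which $pN_s$ exceeds a large multiple of $V\log m_2$ completes the proof. ∎

## D Proof of Lemma 4

A sampled pair $(i,i';j)$ inside $g$ reveals $\langle y_i,z_j\rangle$ and $\langle y_{i'},z_j\rangle$. Let $F$ be a function of these two values that is bounded by one, and fix $i\in g$ and $J\subset g$. By Bernstein's inequality, the average of $F$ over $i'\in J$ and $j\le m_2$ can be estimated to accuracy $\varepsilon\le1$ with failure probability at most
$$2\exp(-c\,\varepsilon^2N_2|J|/m_1^2).\tag{10}$$
Below, both $1/\varepsilon$ and $|g|/|J|$ are bounded by fixed powers of $wQ/\eta_1$. The total failure probability is therefore at most $m_1^{-3}$ when $C_1$ is large.

*Equalizing the norms.* Let $v$ be the average of $\|y_i\|^2$ over $g$, and put $f_i=\|y_i\|^2-v$, so that $|f_i|\le4t$. The statistic $\langle y_i,z_j\rangle^2-\langle y_{i'},z_j\rangle^2$ is bounded by $4B^2t$ and has average $f_i$. By (10), the first sample gives estimates with $|\hat f_i-f_i|\le t/Q$ and $|\hat v-v|\le1/Q$.

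Multiply $b_i$ by $(\hat v+\hat f_i)^{1/2}$. The new $y_i$ have norms in $[1/2,2]$ and diameter at most $C_0t$. They also satisfy
$$\Big|\|y_i\|^2-\frac v{\hat v}\Big|=\frac{|\hat vf_i-v\hat f_i|}{\hat v(\hat v+\hat f_i)}\le C_0t/Q .$$
They thus lie within $C_0wt/Q$ of the sphere $\{\|y\|^2=v/\hat v,\ y_r=0\}$, which has dimension $r-2$.

Consequently $g$ can be partitioned into at most $K=C_0w^2Q^{r-2}$ cells of diameter at most $t/Q$. Indeed, if $w\le Q$, the points are covered by $C_0(Q/w)^{r-2}$ balls of radius $C_0wt/Q$, each of which needs $C_0w^r$ cells. If $w>Q$, then $C_0Q^r$ cells suffice. Call a cell heavy if it has at least $\eta_1|g|/K$ rows. The heavy cells cover all but $\eta_1|g|$ rows.

*Estimating distances.* The matrix $\Delta(i,i')=\|y_i-y_{i'}\|^2/t^2$ has rank at most $r+2$. Its entries are the averages over $j$ of the statistics $\langle y_i-y_{i'},z_j\rangle^2/t^2\le C_0$.

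Form the symmetrized unbiased estimate of $\Delta$ from the second sample, and write $E=N_2|g|/m_1^2$. The matrix Bernstein inequality applies with $b=C_0|g|/E$ and variance parameter $C_0|g|^2/E$. The best rank $r+2$ approximation $\hat\Delta$ of this estimate therefore satisfies
$$\|\hat\Delta-\Delta\|_{\rm F}^2\le C_0|g|^2\frac{\log m_1}{E}\le\frac{\beta^3\eta_1^2|g|^2}{2K^2},\qquad\text{where }\beta=Q^{-2}.$$

Put $J_i=\{i'\in g:\hat\Delta(i,i')\le2\beta\}$. By averaging, each heavy cell $S$ contains a row $i$ in which at most $\beta|S|/2$ entries have error above $\beta$. For this row, $|J_i|\ge|S|/2$, and all but a fraction $\beta$ of the members $i'$ of $J_i$ have $\Delta(i,i')\le3\beta$. Hence
$$F_i(l):=\frac1{|J_i|}\sum_{i'\in J_i}\Delta(l,i')\le C_2\beta\qquad\text{for all }l\in S,$$
where $C_2$ depends only on $r$ and $\mu_0$.

*Selecting tight sets.* Keep the indices $i$ with $|J_i|\ge\eta_1|g|/(2K)$. By (10), the third sample estimates all their $F_i(l)$ to accuracy $\beta$. Define
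$$S_i=\{l\in g:\hat F_i(l)\le(C_2+1)\beta\}.$$
Every heavy cell is contained in some $S_i$. Conversely, by Jensen's inequality, every $y_l$ with $l\in S_i$ lies within $\sqrt{C_2+2}\,t/Q$ of the mean of the $y_{i'}$ over $J_i$. So each $S_i$ is $(C_1t/Q)$-tight.

Some $K$ of the sets $S_i$ cover all but $\eta_1|g|$ rows. Each step of greedy selection reduces the shortfall from this coverage by a factor $1-1/K$. After $K\lceil\log(1/\eta_1)\rceil$ steps, at most $2\eta_1|g|$ rows remain uncovered. Removing overlaps gives the required sets. ∎
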